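# Combining MaxProb Pattern Databases from Pairwise Independence: The Lovász Number and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern database (PDB) heuristics for goal-probability maximization (MaxProb) can be multiplied when the patterns are independent. Pairwise independence is not enough, so the usual method of multiplying over the cliques of a compatibility graph fails. We ask how good an admissible estimate can be if it sees only that graph and the PDB values. The best such rule is an exponential-size linear program. We show that $1/(1+\vartheta)$ is an admissible polynomial-time alternative, where $\vartheta$ is a Lovász number weighted by the failure odds of the PDBs. On some tasks it is exact, while every product allowed by independence or weak orthogonality is off by an unbounded factor. When the PDB values are bounded away from 0 and 1, it is within a constant factor of the best rule on every graph. When they all equal a fixed rational $p\in(0,1)$ and the best estimate tends to 0, the factor is asymptotically at most an explicit $\kappa(p)$, with $\kappa(1/2)=\pi/2$. We prove a matching lower bound: for every such $p$, no admissible polynomial-time rule has a smaller asymptotic factor unless P = NP.

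## Introduction

Klößner et al. (2021) introduced PDBs for MaxProb and gave sufficient conditions for multiplying them. Two of their conditions, orthogonality and weak orthogonality, can be checked pair by pair, so suitable collections are cliques in a compatibility graph. The third, *independence*, cannot. Their Theorem 6 exhibits three patterns that are independent in pairs but not jointly, and they leave open how to put independence to use. Later work addresses pattern selection (Klößner et al. 2022b), and additivity and cost partitioning for expected cost (Klößner and Hoffmann 2021; Klößner et al. 2022a). We know of no heuristic that exploits pairwise independence.

Here we determine what the compatibility graph is worth. We study *graph rules*, which compute an estimate from the graph $G$ and the vector $p$ of PDB values alone. Our results are as follows.

1. The best admissible graph rule $F(G,p)$ is the value of a linear program over random bits. Long horizons, cycles and adaptive policies achieve no more than a single action does (Theorem 1).
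2. Along cliques, the *failure odds* $(1-p_i)/p_i$ can be added. Moreover, the maximum clique weight can be replaced by its semidefinite relaxation $\vartheta$. The resulting heuristic $h^\vartheta=1/(1+\vartheta)$ is at least as strong as the clique bound, is still admissible, and needs no clique enumeration (Theorems 2 and 3).
3. For PDB values in $[\varepsilon,1-\varepsilon]$ and every graph, $1+\vartheta\le 1/F\le\kappa\vartheta+O_\varepsilon(1)$ (Theorem 4). Here $\kappa=\max_i\kappa(p_i)$ and
$$\kappa(x)=\frac{x(1-x)}{\varphi(\Phi^{-1}(x))^2},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. For example, $\kappa(0.5)\approx1.57$, $\kappa(0.8)\approx2.04$ and $\kappa(0.9)\approx2.92$.
4. Unless P = NP, no admissible polynomial-time graph rule improves on the asymptotic factor $\kappa(p)$, for any common rational PDB value $p\in(0,1)$ (Theorem 5).

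The linear program is an instance of Boole's probability bounding problem (Hailperin 1965). For complete graphs with equal marginals its value is known (Boros and Prékopa 1989; Benjamini, Gurel-Gurevich, and Peled 2012; Ramachandra and Natarajan 2023). On complete graphs, our bound is a weighted one-sided Chebyshev inequality. With arbitrary pair probabilities, Boole's problem is NP-hard to solve exactly (Kaski, Mannila, and Mohapatra 2026).

The closest precedent for Theorem 4 is due to Šámal (2015). He uses the rounding of Goemans and Williamson (1995) to approximate the cubical chromatic number within $\pi/2$. In our terms, this concerns unbiased bits whose edge covariances are bounded from above. We need arbitrary biases and exact covariances.

Theorem 5 follows the smooth label cover approach of Guruswami et al. (2012). Briët, Regev, and Saket (2015) used that approach to obtain the threshold $\pi/2$ for the little Grothendieck problem. Their result concerns a single aggregate objective, as do the optimal hardness results for Max-Cut (Khot et al. 2007; OpenAI 2026). Our reduction must meet an exact constraint at every vertex and every edge of an unweighted graph, and it gives the threshold for every bias.

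## Preliminaries

We use the probabilistic SAS$^+$ setting of Klößner et al. (2021). A task induces an MDP with transition function $\mathcal T$ and maximal goal probability $\mathcal V^*$. The latter is the limit of $\mathcal V_N$, the maximal probability of reaching the goal within $N$ steps.

A *pattern* $V$ is a set of variables. Its projection is an MDP with transition function $\mathcal T_V$, and $h^V(s)$ is the maximal goal probability of $s|_V$ in that MDP. For a collection $\{V_1,\dots,V_n\}$ we write $h_i=h^{V_i}$. Each $h_i$ equals 1 on goal states. For every action $a$ applicable in $s$, the Bellman equation of the projection gives
$$h_i(s)\ge\sum_t\mathcal T(s,a,t)\,h_i(t).\tag{1}$$

A collection is *independent* if its patterns are disjoint and their union $U$ satisfies $\mathcal T_U(\sigma,a,\tau)=\prod_V\mathcal T_V(\sigma|_V,a,\tau|_V)$ for all $\sigma,a,\tau$.

An action $a$ is *fully stochastic* on $V$ if some abstract state has two distinct $a$-successors other than itself. A collection is *weakly orthogonal* if no action is fully stochastic on two of its patterns. This semantic version includes the original syntactic criterion. If $a$ is not fully stochastic on $V_i$, then (1) implies $h_i(t)\le h_i(s)$ for every $a$-successor $t$ of $s$.

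**Definition 1 (Graph Rule)** *The* compatibility graph *$G=([n],E)$ joins $i\ne j$ if $\{V_i,V_j\}$ is independent or weakly orthogonal. A* graph rule *is a function $\mathcal R(G,p)$ of a graph and a vector $p\in[0,1]^n$. It is* admissible *if $\mathcal R(G,(h_i(s))_i)\ge\mathcal V^*(s)$ for all tasks, collections and states.*

All our lower bounds use tasks in which every edge is an independent pair.

For a random vector $X\in\{0,1\}^n$, the *one-shot task* of $X$ has variables $v_1,\dots,v_n$, all initially $*$. Its goal is that all of them equal 1. Apart from a self-loop it has one action, which requires all variables to be $*$ and assigns them the values $X$. The patterns are the singletons. In the initial state $s_{\mathcal I}$ we have $h_i=\mathbb EX_i$ and $\mathcal V^*=\Pr[X=\mathbf 1]$.

Our running example takes $X$ uniform on $\{100,010,001,111\}$, the distribution in Theorem 6 of Klößner et al. Its graph is a triangle, each PDB value is $1/2$, and $\mathcal V^*(s_{\mathcal I})=1/4$. The minimum $1/2$ is loose, and the product $1/8$ is inadmissible.

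We write $I(x)=\varphi(\Phi^{-1}(x))$, with $I(0)=I(1)=0$. If $g$ is standard normal and $A$ is an event of probability $x$, then $\mathbb E[g1_A]\le I(x)$, with equality when $A$ is an upper tail of $g$.

## The Best Graph Rule

Call a random $X\in\{0,1\}^n$ a *$(G,p)$-vector* if $\mathbb EX=p$ and $X_i,X_j$ are independent for every $ij\in E$. Define
$$F(G,p)=\max\{\Pr[X=\mathbf 1]: X\text{ is a }(G,p)\text{-vector}\}.$$
This is a linear program in the $2^n$ probabilities of $X$.

**Theorem 1** *$F$ is an admissible graph rule, and every admissible graph rule satisfies $\mathcal R\ge F$.*

*Proof.* Let $p_i=h_i(s)$. Run an optimal $N$-step policy from $s$, stopping at goal states. Along the run we maintain numbers $f_i$, initially $1-p_i$, that satisfy
$$0\le f_i\le1-h_i(\text{current state}).$$

Suppose that $a$ is applied in $s'$, with random successor $t$. Call $i$ *passive* if $h_i(t)\le h_i(s')$ for every possible $t$. For passive $i$, leave $f_i$ unchanged. For any other $i$ we have $h_i(s')<1$, and we update
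$$f_i\leftarrow f_i\cdot\frac{1-h_i(t)}{\mathbb E[1-h_i(t)]}.$$
By (1), the denominator is at least $1-h_i(s')$, which is positive and at least $f_i$. So the invariant is preserved. In both cases, the new $f_i$ has conditional expectation equal to the old one.

Let $ij\in E$. If $i$ or $j$ is passive, then $f_if_j$ also keeps its conditional expectation. Otherwise $a$ is fully stochastic on both patterns, so the pair must be independent. The two updates are then functions of the independent substates $t|_{V_i}$ and $t|_{V_j}$, and the same conclusion holds. At the end of the run,
$$\mathbb Ef_i=1-p_i,\qquad\mathbb E[f_if_j]=(1-p_i)(1-p_j)\quad(ij\in E).$$

Given the run, set $X_i=0$ with probability $f_i$ and $X_i=1$ otherwise, independently for each $i$. Then $X$ is a $(G,p)$-vector. If the run reached the goal, every $f_i$ is 0 and $X=\mathbf 1$. Thus $\mathcal V_N(s)\le F(G,p)$, and letting $N\to\infty$ proves admissibility.

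For the second claim, take the one-shot task of an optimal $(G,p)$-vector. Add an unreachable value $\dagger$ to every domain. For each non-edge $ij$, add an action with precondition $v_i=v_j=\dagger$ that sets both variables to 0 or both to 1, with equal probability. Such a pair is now neither independent nor weakly orthogonal, while all edges remain independent. So the compatibility graph is exactly $G$. In the initial state, the PDB values are $p$ and the goal probability is $F(G,p)$. □

We will analyze $F$ by removing some of the mass at $\mathbf 1$. What remains must be negatively correlated on every edge, by an exact amount.

**Lemma 1** *Let $p\in(0,1)^n$, $0<q<\min_ip_i$ and $r_i=(p_i-q)/(1-q)$. Then $F(G,p)\ge q$ if and only if some random $Y\in\{0,1\}^n$ satisfies*
$$\mathbb EY=r,\qquad\operatorname{Cov}(Y_i,Y_j)=-q(1-r_i)(1-r_j)\quad(ij\in E).$$

*Proof.* We have $\Pr[X=\mathbf 1]\ge q$ exactly if $X$ is a mixture of $\mathbf 1$, with weight $q$, and some $Y$. Since $1-p_i=(1-q)(1-r_i)$, this mixture is a $(G,p)$-vector exactly if $\mathbb EY=r$ and $\mathbb E[(1-Y_i)(1-Y_j)]=(1-q)(1-r_i)(1-r_j)$ on all edges. □

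## The Theta Heuristic

For weights $w\ge0$, let $\vartheta(G,w)$ be the least $\theta$ for which some positive semidefinite matrix $M$ satisfies
$$M_{ii}=\theta-w_i,\qquad M_{ij}=-\sqrt{w_iw_j}\quad(ij\in E).\tag{2}$$
This is the weighted Lovász number of the complement of $G$. It can be computed to any precision in polynomial time (Lovász 1979; Grötschel, Lovász, and Schrijver 1988).

**Definition 2 (Theta Heuristic)** *Let $o_i=(1-p_i)/p_i$. The* theta heuristic *is the graph rule*
$$h^\vartheta(G,p)=\frac1{1+\vartheta(G,o)},$$
*with value 0 if some $p_i$ is 0.*

### Admissibility

**Theorem 2** *$h^\vartheta$ is admissible.*

*Proof.* By Theorem 1, it suffices to show $F\le h^\vartheta$. This is clear if some $p_i=0$. Vertices with $p_i=1$ affect neither side, so assume $p\in(0,1)^n$. For $0<q<F(G,p)$, take $Y$ from Lemma 1 and set
$$M_{ij}=\frac{(1-q)^2\operatorname{Cov}(Y_i,Y_j)}{q\sqrt{p_i(1-p_i)\,p_j(1-p_j)}}.$$
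This matrix is positive semidefinite, and its edge entries are $-\sqrt{o_io_j}$. Its diagonal entries are $(p_i-q)/(qp_i)=(1/q-1)-o_i$. Hence $\vartheta(G,o)\le1/q-1$, which says $q\le h^\vartheta$. □

Any lower bound on $\vartheta$ also gives an admissible estimate. Let $B$ be positive semidefinite with trace 1, and let $B_{ij}=0$ for non-adjacent $i\ne j$. Then $\langle B,M\rangle\ge0$ for every $M$ as in (2), so
$$\vartheta(G,o)\ge\sum_{i,j}B_{ij}\sqrt{o_io_j}.$$
The conditions on $B$ do not depend on the state. A matrix computed once can therefore be reused during search, with $O(n+|E|)$ arithmetic operations per state. Taking $B_{ij}$ proportional to $\sqrt{o_io_j}$ on a clique shows that failure odds are additive.

**Corollary 1** *For every clique $Q$ of the compatibility graph and every state with positive PDB values,*
$$\mathcal V^*(s)\le h^\vartheta\le\Big(1+\sum_{i\in Q}\frac{1-h_i(s)}{h_i(s)}\Big)^{-1}.$$

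In particular, $h^\vartheta$ dominates the minimum of the PDBs. In the running example it returns the exact value $1/(1+3)$.

### Relation to Multiplicativity

If a collection is jointly independent or weakly orthogonal, its product is at least as strong as its sum of odds. One should therefore take the minimum of $h^\vartheta$ and any products known to be admissible. However, even knowing all independent subcollections does not replace $h^\vartheta$.

**Theorem 3** *For infinitely many $N$, there is a task with $N-1$ patterns in whose initial state $h^\vartheta=\mathcal V^*=1/N$, while every independent or weakly orthogonal subcollection has product at least $1/4$.*

*Proof.* Let $N-1$ be a prime congruent to 3 modulo 8. There is a Hadamard matrix of order $N$ (Paley 1933), and we may assume that its first row and column consist of ones. Delete the first column and replace $-1$ by 0. Let $X$ be a uniformly random row, and take its one-shot task.

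The bits of $X$ are fair and pairwise independent, and $\Pr[X=\mathbf 1]=1/N$. Corollary 1 gives $h^\vartheta=1/N$. No two patterns are weakly orthogonal. No three are independent, because that would require $8\mid N$. □

The heuristic also uses information that no clique contains. Alon (1994) constructs triangle-free graphs with $\vartheta(G,\mathbf 1)=\Omega(n^{1/3})$. With all PDB values $1/2$, no single clique certifies less than $1/4$, yet $h^\vartheta=O(n^{-1/3})$.

### Distance to the Best Rule

We now show that every graph has a task whose goal probability is close to $h^\vartheta$.

**Theorem 4** *For every $\varepsilon\in(0,1/2]$ there is a constant $C$ with the following property. For every graph $G$ and every $p\in[\varepsilon,1-\varepsilon]^n$, with $\kappa=\max_i\kappa(p_i)$,*
$$1+\vartheta(G,o)\le\frac1{F(G,p)}\le\kappa\,\vartheta(G,o)+C.$$

Thresholding Gaussian variables gives approximately the covariances required by Lemma 1. The work lies in making them exact.

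Let $\mathcal B(r)\subseteq\mathbb R^E$ be the set of edge-covariance vectors of random $Y\in\{0,1\}^n$ with mean $r$. It is compact and convex, and it contains 0.

**Lemma 2** *Let $\beta>0$ and $r\in[\beta,1-\beta]^n$.*

*(a) If $b\in[-\beta,\beta]^n$ and $y\in\mathcal B(r)$, then $(b_ib_j)_{ij\in E}$ and $(b_ib_jy_{ij})_{ij\in E}$ belong to $\mathcal B(r)$.*

*(b) If all degrees are at most $D\ge1$, then $\mathcal B(r)$ contains every $y$ with $\|y\|_\infty\le(\beta/D)^2$.*

*Proof.* Given mean-zero random variables $Z_i\in[-\beta,\beta]$, draw conditionally independent bits with probabilities $r_i+Z_i$. They have mean $r$ and covariances $\mathbb E[Z_iZ_j]$.

For (a), use $Z_i=\sigma b_i$ with a common random sign $\sigma$, and then $Z_i=b_i(Y_i-r_i)$ with $Y$ realizing $y$.

For (b), take an independent random sign $\sigma_e$ for each edge $e=ij$, $i<j$. Let that edge contribute $\sigma_e\sqrt{|y_e|}$ to $Z_i$ and $\sigma_e\operatorname{sgn}(y_e)\sqrt{|y_e|}$ to $Z_j$. □

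**Lemma 3** *Let $r\in[\beta,1-\beta]^n$ and $a\in[0,A]^n$, where $\Delta:=A^2/(2\beta^2I(\beta)^2)<1$. Suppose some correlation matrix has entry $-a_ia_j$ on every edge. Then, with $c_i=a_iI(r_i)$,*
$$\big(-(1-\Delta)c_ic_j\big)_{ij\in E}\in\mathcal B(r).$$

*Proof.* Let $g$ be a vector of standard normal variables that are jointly Gaussian with this correlation matrix. Let $Y_i$ indicate the upper tail of $g_i$ of probability $r_i$. In orthonormal Hermite polynomials,
$$Y_i=r_i+\sum_{k\ge1}\alpha_{ik}H_k(g_i),\qquad\alpha_{i1}=I(r_i),\quad|\alpha_{ik}|\le\tfrac12.$$
So $\mathcal B(r)$ contains the vector $y$ with $y_{ij}=\sum_{k\ge1}(-a_ia_j)^k\alpha_{ik}\alpha_{jk}$.

Put $z_{ij}=-c_ic_j$ and $d_{ik}=\alpha_{ik}a_i^{k-1}/I(r_i)$. Solving for the term $k=1$ gives
$$z_{ij}=y_{ij}+\sum_{k\ge2\text{ even}}d_{ik}d_{jk}z_{ij}+\sum_{k\ge3\text{ odd}}(c_id_{ik})(c_jd_{jk}).\tag{3}$$
We have $|d_{ik}|\le\delta_k:=A^{k-1}/(2I(\beta))$. The assumption $\Delta<1$ implies $A^2\le1/2$. Hence $|c_i|\le1$ and $\sum_{k\ge2}(\delta_k/\beta)^2\le\Delta$.

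Consider the gauge $\nu(x)=\inf\{\lambda>0:x\in\lambda\mathcal B(r)\}$. It is sublinear, and by Lemma 2(b) it is finite and continuous. By Lemma 2(a), the $k$th summand in (3) has gauge at most $(\delta_k/\beta)^2\max\{\nu(z),1\}$. Therefore
$$\nu(z)\le1+\Delta\max\{\nu(z),1\}.$$
This gives $\nu(z)\le1/(1-\Delta)$, as required. □

*Proof of Theorem 4.* The left inequality was shown in Theorem 2. For the right one, write $\vartheta=\vartheta(G,o)$ and set
$$q=\frac1{\kappa\vartheta+C},\qquad\beta=\frac\varepsilon2,\qquad A^2=\frac{2q}{I(\beta)^2},\qquad\Delta=\frac q{\beta^2I(\beta)^4}.$$
Take $C$ large enough that $q\le\beta$ and $\Delta\le1/2$. The means of Lemma 1 satisfy $p_i-q\le r_i\le p_i$, so they lie in $[\beta,1-\beta]$. Define
$$a_i=\sqrt{\frac q{1-\Delta}}\cdot\frac{1-r_i}{I(r_i)}\le A.$$

The function $(1-x)^2/I(x)^2$ is smooth and positive on $[\beta,1-\beta]$, and its value at $p_i$ is $\kappa(p_i)o_i$. Thus $a_i^2\le q\kappa o_i(1+C_0q)$ for some $C_0$ that depends only on $\varepsilon$. Since $q\kappa\vartheta=1-Cq$, choosing $C\ge C_0$ gives $a_i^2\le o_i/\vartheta$.

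Let $M$ be optimal in (2). The matrix with entries $a_ia_jM_{ij}/\sqrt{o_io_j}$ is positive semidefinite. Its edge entries are $-a_ia_j$, and its diagonal entries are at most 1. Raising the diagonal to 1 yields a correlation matrix.

Lemma 3 now provides bits with mean $r$ and edge covariances $-(1-\Delta)c_ic_j=-q(1-r_i)(1-r_j)$. By Lemma 1, $F(G,p)\ge q$. □

## Hardness of Improvement

From now on, all PDB values equal one number $p$, and we keep the notation $F(G,p)$.

**Theorem 5** *Let $p\in(0,1)$ and $\kappa'\in(1,\kappa(p))$ be rational. For every sufficiently small rational $q>0$, it is NP-hard to distinguish graphs with $F(G,p)\ge\kappa'q$ from graphs with $F(G,p)<q$.*

Define the *asymptotic factor* of a rule $\mathcal R$ at $p$ as
$$\lim_{q\to0}\ \sup\{\mathcal R(G,p)/F(G,p):F(G,p)<q\}.$$

**Corollary 2** *For every rational $p\in(0,1)$, the asymptotic factor of $h^\vartheta$ is at most $\kappa(p)$. Unless P = NP, every admissible polynomial-time graph rule has asymptotic factor at least $\kappa(p)$.*

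*Proof.* By Theorem 4, $F\to0$ forces $\vartheta\to\infty$, and $h^\vartheta/F\le(\kappa(p)\vartheta+C)/(1+\vartheta)$. This proves the first claim.

Suppose an admissible rule has asymptotic factor below some rational $\kappa'<\kappa(p)$. For small $q$, it returns at least $\kappa'q$ in the first case of Theorem 5, and less than $\kappa'q$ in the second. So it distinguishes the two cases. □

Since $\kappa(p)$ is unbounded near 0 and 1, no admissible polynomial-time rule is within a constant factor of $F$ for all PDB values, unless P = NP. The rest of this section proves Theorem 5.

### Smooth Label Cover

A label cover instance consists of a simple bipartite graph with sides $U,W$, a probability distribution on its edges, and a map $\pi_{uw}$ for each edge. This map sends the label set $[R]$ of $u$ to the label set of $w$. The *value* of the instance is the maximum of $\Pr[\pi_{uw}(\ell(u))=\ell(w)]$ over labelings $\ell$.

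The next lemma goes back to Khot (2002). We recall its derivation.

**Lemma 4** *For every $\zeta>0$ there is $d$ such that, for every $J\ge1$ and $R=d^J$, it is NP-hard to distinguish value 1 from value at most $\zeta$. This holds on instances where every $\pi_{uw}$ is at most $d$-to-one, and where $\Pr_{w|u}[\pi_{uw}(i)=\pi_{uw}(j)]\le1/J$ for all $u$ and $i\ne j$.*

*Proof.* The PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998) give the stated gap for some label set $[d]$.

Take as new left vertices the $J$-tuples of independently drawn left vertices, with labels in $[d]^J$. To draw a neighbor, choose a uniform position $k$ and replace $u_k$ by a random neighbor $w$. The new map applies $\pi_{u_kw}$ in position $k$ and the identity elsewhere.

This map is at most $d$-to-one. Two distinct labels collide only if $k$ is the only position where they differ, which has probability at most $1/J$. Perfect labelings lift coordinatewise. Conditioned on $k$ and the other positions, a labeling induces one of the original instance, so the value does not increase. □

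### Parameters

Put $\beta=\min\{p,1-p\}/4$. Since $\kappa'<\kappa(p)$, there is a rational $\alpha\in(0,1)$ with
$$\lambda_0:=(1-\alpha)p(1-p)/\kappa'>I(p)^2.$$
Choose $\tau>0$, then $\zeta$ (which fixes $d$), and then $J$ (which fixes $R$), so that
$$\frac{\sqrt\zeta}{\tau^3}+\Big(I(p)^2+\frac{2\tau}\beta+\frac2\tau\sqrt{d/J}\Big)^{1/2}<\sqrt{\lambda_0}.\tag{4}$$

Only now choose a small rational $q$. Below, $o(1)$ denotes a quantity that tends to 0 with $q$, uniformly over instances and later parameters. Set
$$r=\frac{p-\kappa'q}{1-\kappa'q},\qquad\rho=\frac{\kappa'q(1-r)}{(1-\alpha)r}.$$
We may assume $r\in[2\beta,1-2\beta]$ and $\rho R^2\le\beta^2$.

Choose $m$ such that $rm$ is an integer. Define $\chi:[m]\to\mathbb R$ by
$$\chi(z)=\frac{1[z\le rm]-r}{\sqrt{r(1-r)}}.$$
Under the uniform distribution, $\chi$ has mean 0 and variance 1. Also $|\chi|\le1/\beta$.

### The Gadget

Let $\Omega=[m]^{R\times T}$ carry the uniform distribution, where $T$ will be a large constant. For $K\in\{0,1\}^{R\times R}$, define a distribution $\mu_K$ on pairs $(x,x')\in\Omega^2$ as follows. The $T$ pairs of corresponding columns are independent. Each pair $(z,z')$ has density
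$$1-\rho\sum_{i,j}K_{ij}\chi(z_i)\chi(z'_j)$$
with respect to the uniform distribution. This density is nonnegative because $\rho R^2\le\beta^2$. Both marginals are uniform, and $\mathbb E[\chi(z_i)\chi(z'_j)]=-\rho K_{ij}$.

For $f:\Omega\to[-1,1]$, let $\hat f$ be the $R\times T$ matrix with entries $\mathbb E_x[f(x)\chi(x_{it})]$. We use the Frobenius inner product and norm, so $\|\hat f\|\le1$ by Bessel's inequality. Any two such functions satisfy
$$\big|\mathbb E_{\mu_K}[f(x)g(x')]-\mathbb Ef\,\mathbb Eg+\rho\langle\hat f,K\hat g\rangle\big|\le\rho^2R^2.\tag{5}$$

To see this, expand the product of the column densities. A set $\Lambda$ of columns contributes $(-\rho)^{|\Lambda|}\langle f_\Lambda,K^{\otimes|\Lambda|}g_\Lambda\rangle$, where $f_\Lambda$ lists the coefficients of $f$ on the functions $\prod_{t\in\Lambda}\chi(x_{i_tt})$. These functions are orthonormal over all $\Lambda$ and all choices of rows $i_t$. The operator norm of $K$ is at most $R$, and $\rho R\le1$. By the Cauchy–Schwarz and Bessel inequalities, the terms with $|\Lambda|\ge2$ total at most $\rho^2R^2$ in absolute value.

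Call $(x,x')$ *$\eta$-typical* for $K$ if both of the following hold:

- The average of $\chi$ over each row of $x$ and of $x'$ lies in $[-\eta,\eta]$.
- Whenever $K_{ij}=1$, the average $\frac1T\sum_t\chi(x_{it})\chi(x'_{jt})$ is within $\eta$ of $-\rho$.

We replace $\mu_K$ by a sparse set of typical pairs. The degree bound will not depend on $\eta$, which is what later allows us to remove the errors completely.

**Lemma 5** *For every $\delta\in(0,1)$ there is $D$ such that, for every $\eta>0$, all sufficiently large $T$ and every $K$, some nonempty multiset $\Gamma_K$ of $\eta$-typical pairs has the following properties.*

*(a) Each $x\in\Omega$ occurs at most $D$ times in each component.*

*(b) For all $f,g:\Omega\to[-1,1]$, the average of $f(x)g(x')$ over $\Gamma_K$ is within $\delta$ of its expectation under $\mu_K$.*

*Proof.* Let $D_0=\lceil32/\delta^2\rceil$ and $D=\lceil32D_0/\delta\rceil$. Draw $D_0|\Omega|$ independent samples from $\mu_K$. By bilinearity, the largest deviation in (b) is attained by functions with values $\pm1$. By Hoeffding's inequality, it exceeds $\delta/2$ with probability at most $2\cdot4^{|\Omega|}e^{-4|\Omega|}<1/2$.

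Discard a sample if it is atypical, if at least $D$ other samples share its first component, or if at least $D$ others share its second. For large $T$, the first event has probability at most $\delta/16$ by the law of large numbers. The other two together have probability at most $2D_0/D\le\delta/16$, by Markov's inequality and the uniformity of the marginals.

So with probability at least $1/2$, at most a $\delta/4$ fraction of the samples is discarded. This changes each average by at most $\delta/2$. Some outcome satisfies both this bound and the deviation bound. □

Apply the lemma with $\delta=\rho^2$, and put $D'=2DR\,2^{R^2}$. Choose $0<\eta<\rho$ with $2\eta/\alpha\le(\beta/D')^2$. Then fix $T$ and the multisets $\Gamma_K$. None of these depends on the instance.

### The Reduction

Let $P_{uw}$ be the 0/1 matrix whose $i$th column is the unit vector at $\pi_{uw}(i)$. A *test* is a triple $(u,u',K)$ of one of two kinds:

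- $(u,u,\mathrm{Id})$, for $u\in U$;
- $(u,u',P_{uw}^\top P_{u'w})$, for $w\in W$ and neighbors $u,u'$ of $w$, possibly equal.

In the second kind, $K_{ij}=1$ means that $\pi_{uw}(i)=\pi_{u'w}(j)$.

The graph $G$ starts with vertex set $U\times\Omega$. For each test $(u,u',K)$ and each $(x,x')\in\Gamma_K$, it joins $(u,x)$ to $(u',x')$. Isolated vertices are then dropped. There are no loops: if $u=u'$ then $K_{ii}=1$, and a typical pair $(x,x)$ would have a negative average of squares. The construction takes polynomial time.

**Lemma 6** *If the instance has value 1, then $F(G,p)\ge\kappa'q$.*

*Proof.* Define a graph $H$ on $[R]\times\Omega$ by joining $(i,x)$ to $(j,x')$ whenever $(x,x')\in\Gamma_K$ for some $K$ with $K_{ij}=1$. Drop its isolated vertices. Like $G$, it has no loops, and its degrees are at most $D'$.

A perfect labeling $\ell$ satisfies $K_{\ell(u)\ell(u')}=1$ in every test. So $(u,x)\mapsto(\ell(u),x)$ is a homomorphism from $G$ to $H$, and random bits on $H$ can be copied back to $G$. By Lemma 1, it suffices to find bits on $H$ with mean $r$ and edge covariance $-\kappa'q(1-r)^2$.

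Choose a uniform column $t$, and put $Y'_{(i,x)}=1[x_{it}\le rm]$. By typicality, $\mathbb EY'_a$ is within $\eta$ of $r$ for every vertex $a$. Likewise, $\mathbb E[(Y'_a-r)(Y'_b-r)]$ is within $\eta$ of $-\rho r(1-r)$ for every edge $ab$.

Now mix $Y'$, with weight $1-\alpha$, and a correction $Y''$, with weight $\alpha$. We have $(1-\alpha)\rho r(1-r)=\kappa'q(1-r)^2$. The requirements on the mixture therefore prescribe values for $\mathbb E[Y''_a-r]$ and $\mathbb E[(Y''_a-r)(Y''_b-r)]$, all of magnitude at most $\eta/\alpha$. The prescribed means lie in $[\beta,1-\beta]$, and the prescribed covariances have magnitude at most $2\eta/\alpha\le(\beta/D')^2$. Lemma 2(b) supplies such a $Y''$. □

**Lemma 7** *If $q$ is sufficiently small and the instance has value at most $\zeta$, then $F(G,p)<q$.*

*Proof.* Suppose $F(G,p)\ge q$. Lemma 1 gives bits $Y$ with mean $\tilde r=(p-q)/(1-q)$ and edge covariance $-q(1-\tilde r)^2$. Set $Y=0$ on the dropped vertices. Define the random objects
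$$f_u(x)=Y_{(u,x)}-\tilde r,\qquad m_u=\mathbb E_xf_u(x),\qquad A_u=\hat f_u.$$
Let $\lambda=q(1-\tilde r)^2/\rho=\lambda_0+o(1)$ and $\xi=2\rho R^2=o(1)$.

For a test $(u,u',K)$, average the edge covariances over $\Gamma_K$. Lemma 5(b) and (5) give
$$\Big|\lambda-\mathbb E_Y\langle A_u,KA_{u'}\rangle+\tfrac1\rho\,\mathbb E_Y[m_um_{u'}]\Big|\le\xi.\tag{6}$$

We use (6) in three ways. First, the test $(u,u,\mathrm{Id})$ gives
$$\mathbb E_Y[m_u^2]\le\rho(1+\xi)=o(1).\tag{7}$$
Second, comparing that test with $(u,u,P_{uw}^\top P_{uw})$ gives
$$\mathbb E_Y\|P_{uw}A_u\|^2\le\mathbb E_Y\|A_u\|^2+2\xi.\tag{8}$$
Third, draw $w$, and then draw $u,u'$ independently given $w$. The average of $m_um_{u'}$ is an average of squares, so it is nonnegative. Hence
$$\lambda-\xi\le\mathbb E_{Y,w}\big\|\mathbb E_{u|w}P_{uw}A_u\big\|^2.\tag{9}$$

Write $A_u=L_u+S_u$, where $L_u$ keeps the entries of magnitude greater than $\tau$. Then $L_u$ has at most $\tau^{-2}$ nonzero entries, and their magnitudes sum to at most $1/\tau$. We bound the two contributions to (9) separately.

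*Large entries.* Fix $Y$. Let the *list* of $u$ be the set of indices of nonzero rows of $L_u$. Label each $u$ by a uniform element of its list, or arbitrarily if the list is empty. Label each $w$ by projecting an independent such choice for a random neighbor $u'$.

In expectation, this labeling has value at least $\tau^4$ times the probability that the projected lists of $u$ and $u'$ intersect. That probability is therefore at most $\zeta/\tau^4$. The inner product $\langle P_{uw}L_u,P_{u'w}L_{u'}\rangle$ vanishes unless the projected lists intersect, and it never exceeds $\tau^{-2}$. Thus
$$\mathbb E_w\big\|\mathbb E_{u|w}P_{uw}L_u\big\|^2\le\zeta/\tau^6.\tag{10}$$

*Small entries.* We use the mean central limit theorem (Goldstein 2010). It states that a sum $Z=\sum_kZ_k$ of independent mean-zero variables with total variance 1 can be coupled with a standard normal $g$ so that $\mathbb E|Z-g|\le\sum_k\mathbb E|Z_k|^3$.

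Fix $Y$ and $u$ with $S=S_u\ne0$, and take $Z=\sum_{i,t}S_{it}\chi(x_{it})/\|S\|$. The coupling error is at most $\tau/(\beta\|S\|)$. The event $Y_{(u,x)}=1$ has probability $\tilde r+m_u$ over $x$, so
$$\|S\|=\mathbb E_x[Y_{(u,x)}Z]\le I(\tilde r+m_u)+\frac\tau{\beta\|S\|}.$$
Multiplying by $\|S\|$ and using $ab\le(a^2+b^2)/2$ gives $\|S\|^2\le I(\tilde r+m_u)^2+2\tau/\beta$. This also holds if $S=0$. By (7) and the uniform continuity of $I$,
$$\mathbb E_Y\|S_u\|^2\le I(p)^2+2\tau/\beta+o(1).\tag{11}$$

It remains to show that projecting $S_u$ increases its norm only slightly on average. Fix $u$. Let $Q_{ij}=\Pr_{w|u}[\pi_{uw}(i)=\pi_{uw}(j)]$ for $i\ne j$, and let $Q_{ii}=0$. Every $R\times T$ matrix $A$ satisfies
$$\mathbb E_{w|u}\|P_{uw}A\|^2=\|A\|^2+\langle A,QA\rangle.$$
In particular, (8) gives $\mathbb E_Y\langle A_u,QA_u\rangle\le2\xi$.

Each row of $Q$ has entries at most $1/J$ and sum at most $d$, so its Euclidean norm is at most $\sqrt{d/J}$. Every entry of $Q(A_u+S_u)$ thus has magnitude at most $2\sqrt{d/J}$. Since $Q$ is symmetric,
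$$\big|\langle A_u,QA_u\rangle-\langle S_u,QS_u\rangle\big|=\big|\langle L_u,Q(A_u+S_u)\rangle\big|\le\frac2\tau\sqrt{d/J}.$$
Together with (11), this yields
$$\mathbb E_{Y,u,w}\|P_{uw}S_u\|^2\le I(p)^2+\frac{2\tau}\beta+\frac2\tau\sqrt{d/J}+o(1).\tag{12}$$

Finally, take square roots in (9) and apply the triangle inequality. Bound the large part by (10), and the small part by Jensen's inequality and (12). It follows that $\sqrt{\lambda_0}$ is at most the left side of (4) plus $o(1)$. For small $q$, this contradicts (4). □

Lemmas 4, 6 and 7 together prove Theorem 5.

## Conclusion

Pairwise independence does not justify multiplying MaxProb PDBs, but it does justify adding their failure odds, and the Lovász number extends this addition to the whole compatibility graph. For PDB values bounded away from 0 and 1, the resulting heuristic is within a constant factor of the best graph rule. For a common rational value $p\in(0,1)$, its asymptotic factor $\kappa(p)$ is the best attainable in polynomial time unless P = NP. Improving that factor therefore requires information beyond the graph and the PDB values, such as joint independence of larger groups of patterns.

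We have not optimized the additive constant in Theorem 4, and we have not run experiments. Whether $h^\vartheta$ pays for its cost on the existing benchmarks remains open.
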